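# Latent Domain Indexes Can Be Learned Whenever They Can Be Decoded

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several domains help causal discovery, but a non-stationary time series rarely records which domain produced each sample. Existing guarantees for recovering these indexes rely on a particular dynamic or on particular mechanisms. We give one that relies on neither. For sparse causal graphs with nonparametric mechanisms bounded above and below, a learner that knows neither the graph, the mechanisms nor the dynamic mislabels at most a constant times as many samples as an oracle that knows all three, up to a vanishing term. The underlying inequality is finite-sample and holds for every index sequence. Its constant depends on local parameters of the model and not on the number of variables. Hence the indexes can be learned consistently exactly when the oracle can decode them. An index process has this property under all mechanisms exactly when its entropy rate is zero. For faithful discrete models, a small oracle error also yields the number of domains and the interventional Markov equivalence class exactly.

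## 1. Introduction

Causal structure learning seeks the directed acyclic graph (DAG) that generates a set of variables. One distribution determines this graph only up to Markov equivalence. Domains that differ by interventions narrow it to the $\mathcal I$-Markov equivalence class ($\mathcal I$-MEC), provided each sample carries the index of its domain (Yang et al., 2018; Brouillard et al., 2020).

In time series these indexes are usually missing. Liu and Kuang (2023) formulated this *latent intervened* setting without assuming that the indexes are smooth, Markov or otherwise regular. They raised two questions. ***Under what conditions, and how accurately, can indexes with an arbitrary dynamic be recovered?*** And ***what can then be learned about the causal structure?*** Their method, LIN, maximizes a likelihood over graphs and partitions of the samples. Its guarantee treats the partition as independent of the samples, and fails for the partitions that the method searches over (Section 6.2).

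There is one evident obstacle. An oracle that is told the graph, the mechanisms and the law of the indexes must still decode the indexes from noisy data. We show that, up to a constant factor, this is the only obstacle.

The reason is that an accurate decoder stays accurate when a few variables are hidden from it. In a sparse graph, those few variables can then test its labels without selection bias. A learner can therefore recognize a good decoder without knowing why it works.

The contributions are as follows.

1. **For domain indexes**, we prove a finite-sample oracle inequality for every index sequence, with unknown instantaneous and lagged edges and an unknown number of domains (Theorem 5.5).
2. We deduce a necessary and sufficient condition for consistent recovery, and characterize the index processes that meet it under all mechanisms (Corollary 4.1).
3. **For causal structure**, we recover the $\mathcal I$-MEC of discrete models exactly once the oracle error is below a positive threshold (Theorem 5.6).
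4. We show that the inequality fails without sparsity, bounded mechanisms or exogenous indexes, and that a constant factor must be lost (Section 6.3).

## 2. Related Works

**Latent domains with a prescribed dynamic** Known methods assume smooth change (Huang et al., 2020), persistent regimes (Saggioro et al., 2020; Mameche et al., 2025) or periodicity (Gao et al., 2023). Nonparametric hidden Markov models are identifiable under rank conditions (Gassiat et al., 2016; Alexandrovich et al., 2016). For switching models with causal edges, identifiability is known for analytic Gaussian or exponential-family mechanisms (Balsells-Rodas et al., 2024; Hulsman et al., 2026). Sood and Shah (2026) treat two exponential-family components whose label sequence lies in a known class of subexponential size.

**Mixtures of causal models** For independent indexes, Gordon et al. (2023) identify separated mixtures on a known sparse graph. Mazaheri et al. (2026) identify the graph generically.

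Each of these results uses one specified source of information about the indexes. Ours needs only that some decoder works, which is also necessary. Several of them identify mechanisms even when the indexes cannot be decoded, and we do not address that regime.

**Origins of our tools** Weissman et al. (2005) compete with all sliding-window denoisers on an arbitrary sequence when the channel is *known*. We borrow their benchmark and their splitting of time into residue classes. Gemelos et al. (2006) show that the informed optimum cannot in general be matched when the channel is unknown.

Scoring a prediction on variables hidden from it underlies pseudo-likelihood (Besag, 1975), co-training bounds (Dasgupta et al., 2001) and blind-spot denoising (Batson & Royer, 2019). Estimation by pairwise tests is developed in Birgé (2006). The zero-entropy criterion for an informed decoder belongs to the classical theory of Furstenberg (1967) and Gray et al. (1980). What is new here is the transfer from an informed decoder to an uninformed learner.

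## 3. Time Series under Latent Interventions

**Data generating process** Let $x_t=(x_t^{(1)},\dots,x_t^{(d)})$. Variable $j$ takes values in a standard Borel space with a reference probability measure $\mu_j$, which is uniform if the space is finite. All densities are relative to products of these measures, written $\mu$. Put $y_t=(x_{t-1},\dots,x_{t-P+1})$. A DAG $\mathcal G$ gives each present variable a parent set $\mathrm{Pa}_j$ among the coordinates of $(y_t,x_t)$.

**Domains** There are $K$ domains, with kernels

$$p^{(k)}(x_t\mid y_t)=\prod_{j=1}^d p_j^{(k)}\big(x_t^{(j)}\mid \mathrm{Pa}_j\big),$$

no two of which are equal almost everywhere. The factors are called mechanisms. No domain needs to be observational.

The index sequence $e=(e_t)$ is arbitrary but exogenous: given all of $e$ and the past observations, $x_t$ has law $p^{(e_t)}(\cdot\mid y_t)$. We may therefore treat $e$ and the initial state as fixed.

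**Decoders** Let $N$ bound the number of domains. A *decoder of radius* $m\ge P$ is a family $f=(f_t)$, where $f_t\in[N]$ is a measurable function of $x_{t-m},\dots,x_{t+m}$. It may depend on $t$, so a fixed label sequence is also a decoder. The error of a labeling is

$$\mathrm{err}(f)=\min_{\tau}\frac1T\#\{1\le t\le T:\tau(f_t)\ne e_t\},$$

where $\tau$ ranges over permutations of $[N]$. To avoid boundary cases, we observe $2m$ extra samples at each end.

## 4. Blind-Spot Learning

### 4.1. Model and Algorithm

The algorithm receives $N$, $P$, a degree bound $\Delta$, a density bound $\gamma\in(0,1)$ and a resolution $\delta\in(0,1]$. Set

$$w=(\Delta+1)^2,\qquad A=\gamma^{-2(\Delta+1)},\qquad L=N^P,\qquad R=L^2+1.$$

**Model** A *local rule* for variable $j$ is a conditional density of $x_t^{(j)}$ with values in $[1/A,A]$. It involves at most $w$ variables, including $x_t^{(j)}$, at fixed time offsets in $(-P,P)$. A *profile* $q=(q_1,\dots,q_d)$ has one local rule for each variable. Distances are

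$$\|\kappa-\kappa'\|=\int|\kappa-\kappa'|\,d\mu,\qquad \|q-q'\|=\max_j\|q_j-q'_j\|.$$

Fix a finite class $\mathcal F$ of decoders and a finite dictionary $\mathcal Q$ of local rules. A *candidate* $(f,q)$ consists of a set of labels, a decoder $f$ with values in that set, and a profile $q_l$ of dictionary rules for each label $l$. These profiles must be at pairwise distance at least $2\delta$.

**Score** A *blind spot* $W$ is a set of at most $2w$ variables at offsets in $(-P,P)$. Write $W_t$ for its copy around time $t$. For each $t$, draw fresh independent noise from $\mu$ for all variables at these offsets. Let $f_t^W$ be the output of $f_t$ when the variables in $W_t$ are overwritten by this noise. We minimize

$$\Psi(f,q)=\max_W\#\{t:f_t^W\ne f_t\}+\max_{g,l,l',j,\kappa,W}\ \sum_{t:\ f_t^W=l,\ g_t^W=l'}\log\frac{\kappa(t)}{q_{l,j}(t)}.\tag{1}$$

Times run from $1$ to $T$, and $\kappa(t)$ is the value of the rule on the real data around time $t$. In the second maximum, $g$ is any decoder in the class, $\kappa$ is any dictionary rule for $j$, and $W$ contains the variables of $\kappa$ and $q_{l,j}$.

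The first term asks that the labels survive blinding. The second asks that no blinded rival can find part of a cluster on which another rule fits better. Both terms are nonnegative.

**Algorithm** A *structure* $\Sigma$ is a DAG obeying the degree bound, together with a partition of the clusters, for each variable, into groups that share its mechanism. Its size $|\Sigma|$ is the number of edges plus the total number of groups.

> **Algorithm 1** Blind-Spot Learning
>
> 1. Minimize $\Psi$ over the decoders $t\mapsto\psi(f_t,\dots,f_{t+P-1})$, with $f\in\mathcal F$ and $\psi:[N]^P\to[L]$. Call the resulting labels $\hat s_t$, and put $\hat s_t=1$ for $t>T$.
> 2. Minimize $\Psi$ over the label sequences $t\mapsto\varphi(\hat s_t,\dots,\hat s_{t+R-1})$, with $\varphi:[L]^R\to[N]$. Treat these sequences as unaffected by blinding, and use only rules and blind spots that involve no future variable. Output the resulting indexes $\hat e_t$.
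> 3. Given $\lambda>0$, discard clusters with fewer than $\lambda T$ samples. Output the structure maximizing
> $$\sup_{\hat p}\frac1T\sum_t\log\hat p^{(\hat e_t)}(x_t\mid y_t)-\lambda|\Sigma|,$$
> where the sum is over retained samples and $\hat p$ conforms to $\Sigma$ with mechanisms in $[\gamma,1/\gamma]$.

Two labeling steps are used because a decoder may look at the future. Given the future, the law of $x_t^{(j)}$ depends on $P$ consecutive indexes. Step 1 recovers this law, and Step 2 extracts $e_t$. Step 3 is a penalized likelihood as in LIN, with the partition frozen.

### 4.2. Recovering domain indexes

The following consequence of Theorem 5.5 answers the first question. For a stationary process $(e_t,x_t)_{t\in\mathbb Z}$, let $\eta^*$ be the Bayes error for $e_0$ given the whole observed trajectory and full knowledge of the model.

**Corollary 4.1.** *Let the variables take values in compact metric spaces, finite sets included. There are classes $\mathcal F_T,\mathcal Q_T$, chosen without knowledge of the graph, the mechanisms or the dynamic, such that the following holds for every stationary model with continuous mechanisms satisfying Assumptions 5.2 and 5.3.*

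1. *$\limsup_T\mathbb E\,\mathrm{err}(\hat e)\le C\delta^{-4}\eta^*$, where $C=C(N,P,\Delta,\gamma)$.*
2. *These are equivalent: $\mathbb E\,\mathrm{err}(\hat e)\to0$; some estimator has vanishing expected error; $\eta^*=0$.*

*Moreover, a stationary index process has $\eta^*=0$ under every model satisfying Assumption 5.2 if and only if its entropy rate is zero.*

## 5. Analysis on Identifiability

### 5.1. Preliminary

**True profiles** Given all other variables, the density of $x_t^{(j)}$ is the normalized product of its own mechanism and those of its children. Under Assumption 5.2 below, this is a local rule determined by $(e_t,\dots,e_{t+P-1})$. These rules form the *two-sided profile* at time $t$.

Number the distinct two-sided profiles of the words in $[K]^P$, identifying those at distance zero. The number of the profile in force at time $t$ is the *signature* $s_t\in[L]$.

Conditioning only on the past and the other present variables gives the *one-sided profile*, which depends on $e_t$ alone. Distinct domains have distinct one-sided profiles. Otherwise $p^{(k)}/p^{(l)}$ would depend on no present variable, and normalization would make it equal to one.

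**Resolution** Let $\delta^*$ be the smallest nonzero distance between two two-sided profiles or between two one-sided profiles, and $\infty$ if there is none. It is positive for every model.

### 5.2. Faithfulness condition

Faithfulness is needed only for the graph. We use the condition of Liu and Kuang (2023, Definition 5.5), written for kernels.

Regard lagged variables as sources drawn from $\mu$. Let $\mathcal G^{kl}$ be $\mathcal G$ with an extra source $\zeta$ pointing to the variables whose mechanisms differ between domains $k$ and $l$. Conditioning sets always contain every lagged variable other than one being tested.

**Definition 5.1.** The model is *faithful* if the following hold for each present variable $j$.

1. If $j$ and another variable are d-connected given $Z$, they are dependent given $Z$ in some domain.
2. If $j$ and $\zeta$ are d-connected given $Z$ in $\mathcal G^{kl}$, then $p^{(k)}_{j\mid Z}\ne p^{(l)}_{j\mid Z}$.

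Following the graphical criterion of Yang et al. (2018), two structures are *$\mathcal I$-Markov equivalent* if $\mathcal G$ and every $\mathcal G^{kl}$ have the same skeleton and v-structures in both.

### 5.3. Main results

**Assumption 5.2.** Each variable has at most $\Delta$ parents and at most $\Delta$ children, lagged edges included. All mechanisms take values in $[\gamma,1/\gamma]$.

This covers positive discrete networks, positive continuous densities on compact ranges, and bounded regression functions with additive Laplace or Student noise. It excludes shifts of untruncated Gaussian noise.

**Assumption 5.3.** $K\le N$ and $3\delta\le\delta^*$.

**Assumption 5.4.** For some $\varepsilon\le\delta/4$, each true rule $\kappa$ has an approximation $\tilde\kappa\in\mathcal Q$ with $|\log(\tilde\kappa/\kappa)|\le\varepsilon$. If $\kappa$ is one-sided, $\tilde\kappa$ involves no future variable.

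**Theorem 5.5.** *Under Assumptions 5.2–5.4, let $\mathcal F$ be any finite class of decoders of radius $m$. For every index sequence and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\mathrm{err}(\hat e)\le\frac{C}{\delta^4}\left(\min_{f\in\mathcal F}\mathrm{err}(f)+\varepsilon+\frac{m\log(2|\mathcal F||\mathcal Q|/\alpha)}{T}\right),$$

*where $C$ depends only on $N,P,\Delta,\gamma$.*

The bound involves no mixing time, dwell time, rank condition or minimum domain frequency.

**Theorem 5.6.** *Suppose the variables are finite-valued, the model is faithful and satisfies Assumption 5.2, and every domain has positive lower frequency in $e$. There is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0)$, the following holds almost surely for all large $T$. If*

$$\mathrm{err}(\hat e)\le\frac{\lambda}{2+8d\log(1/\gamma)},$$

*then Step 3 returns exactly $K$ clusters and a structure that, after relabeling, is $\mathcal I$-Markov equivalent to the true one.*

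Together the theorems give exact structure recovery whenever the oracle error is below a positive threshold.

## 6. Examples and Limits

### 6.1. Two instances

Take bounded finite alphabets and fixed $N,P,\Delta,\gamma,\delta$. A grid gives $\varepsilon=1/T$ with $\log|\mathcal Q|=O(\log(dT))$.

**Temporal information** If $e$ lies in a known class $\mathcal F$ of sequences, the expected error is $O(\log(|\mathcal F|dT)/T)$. For at most $S\ge1$ switches, this is $O((S\log T+\log d)/T)$.

**Cross-sectional information** Suppose $\int\sqrt{p^{(k)}p^{(l)}}\,d\mu\le\beta$ for all $y$ and all $k\ne l$. Let $\mathcal F$ contain the one-step maximum likelihood rules of all sparse models on a grid that approximates each mechanism within a factor $\exp(\pm1/d)$. Then $\log|\mathcal F|=O(d\log 2d)$, and by the Bhattacharyya bound one member errs with probability at most $3N\beta$ at each time. The expected error is

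$$O\big(\beta+(d\log 2d+\log T)/T\big)$$

for every index sequence, independent ones included.

### 6.2. Why the unblinded score fails

Take one binary variable, with mean $1/3$ in the first half of the series and $2/3$ in the second. This model satisfies the assumptions of Liu and Kuang (2023, Theorem 5.10).

The true partition has limiting average log-likelihood about $-0.637$. Partitioning by the value of $x_t$ attains at least $\log(2/3)\approx-0.405$, with the same penalties. Its clusters are point masses, and it mislabels a third of the samples. Their theorem therefore does not extend to partitions chosen from the data. This is the classical bias of classification likelihood (Bryant & Williamson, 1978).

### 6.3. What cannot be improved

**A constant factor is lost, and bounded mechanisms are needed** Take one binary variable and three domains with means $\theta$, $1-\theta$ and $1/2$, where $\theta\le1/4$. In one scenario the third domain is always active. In another, the last $aT$ indexes, with $a\le1/2$, are fair independent choices between the first two.

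Both scenarios produce fair coin flips. Informed decoders have errors $0$ and $\theta a$. A learner with vanishing error in the first scenario has error $a-o(1)$ in the second. The factor is thus at least $1/\theta=2/\gamma$, however small the oracle error.

**Sparsity is needed** Let $d$ independent binary variables have mean $1/3$ in one domain and $2/3$ in another, with fair independent indexes. Majority vote has error $\exp(-\Omega(d))$. The same data arise from one domain on a complete DAG, with all conditional probabilities in $[1/3,2/3]$. Every learner has expected error at least $1/4-o(1)$ in one of the two models. In this precise sense, causal structure is what makes the indexes learnable.

**Exogeneity is needed** With one binary variable, means $1/3$ and $2/3$, and $e_t=1+x_{t-1}$, the indexes are perfectly decodable. The same data arise from one domain with a lagged edge.

**The complexity term is needed** With the same two means and $N=2$, choose the first $b\le T/4$ indexes uniformly and set the rest to one. The class of these $2^b$ sequences has oracle error zero. Every learner has expected error at least $b/(3T)$.

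## 7. Conclusion

For sparse causal models with bounded mechanisms, latent domain indexes can be learned whenever they can be decoded. Ignorance of the graph, the mechanisms and the dynamic costs a constant factor.

The result is statistical: Algorithm 1 is an exhaustive search, and its constants are large. Efficient algorithms for particular decoder classes, and unbounded likelihood ratios, are left open.

## A. Two Lemmas

Throughout, $C$ denotes constants depending only on $N,P,\Delta,\gamma$.

### A.1. Signatures determine indexes

**Lemma A.1.** *There is a map $\varphi$ such that $e_t=\varphi(s_t,\dots,s_{t+R-1})$ for every index sequence and every $t$.*

*Proof.* Let $e,e'$ have the same signatures at these $R$ times. The pairs of their length-$P$ windows take at most $L^2<R$ values, so some pair occurs twice. Repeat the stretch between the two occurrences forever. This preserves $e_t$ and $e'_t$, and gives sequences with equal signatures at all times from $t$ on.

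For $n>t$, consider the densities of $x_t,\dots,x_{n+P-1}$ given $y_t$ under the two sequences. They give the same conditional law, given all the others, to each variable at times $t,\dots,n$. Their ratio therefore depends on none of these variables. So they give the same law to $x_t$ given $y_t$ and $v=(x_{n+1},\dots,x_{n+P-1})$. If $P=1$, this already proves the claim.

For $P>1$, that law under $e$ is proportional to $p^{(e_t)}(x_t\mid y_t)\,h_n(v\mid x_t,y_t)$, where $h_n$ is a transition density of the lag vector. All $(P-1)$-step transition densities of the lag vector lie between $\gamma^{d(P-1)}$ and its inverse. Doeblin's contraction in total variation, followed by one more such transition, gives

$$h_n(v\mid x,y)/h_n(v\mid x',y)\to1\quad\text{uniformly as }n\to\infty.$$

The same holds under $e'$. Hence $p^{(e_t)}=p^{(e'_t)}$ almost everywhere, and $e_t=e'_t$. ∎

### A.2. The score certifies labels

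The next lemma has two modes.

- In the *two-sided* mode, the true label $r_t$ is $s_t$, and decoders have radius at most $2m$.
- In the *one-sided* mode, $r_t=e_t$, and decoders, rules and blind spots involve no time after $t$.

Let $\mathcal F'$ be a finite class of such decoders, fixed in advance. Its label set is $[L]$ or $[N]$, respectively, and it is closed under all maps of that set into itself. Put

$$E^*=\min_{g\in\mathcal F'}\#\{t:g_t\ne r_t\},\qquad \Gamma=E^*+\varepsilon T+m\log(2|\mathcal F'||\mathcal Q|/\alpha).$$

**Lemma A.2.** *In either mode, with probability at least $1-\alpha$:*

1. *Some candidate has $\Psi\le C\Gamma$.*
2. *Every candidate satisfies, after a permutation of labels,*
$$\#\{t:f_t\ne r_t\}\le C\delta^{-2}\big(\Psi(f,q)+\Gamma\big).$$

*Proof.* Let $\kappa_k$ be the true profile of label $k$, and $\tilde\kappa_k$ its approximation. We have $\|\kappa_k-\tilde\kappa_k\|\le\exp(\varepsilon)-1\le\delta/2$. So the $\tilde\kappa_k$ are at pairwise distance at least $2\delta$.

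**Step 1: a filtration.** Fix $W$, and put $n=3m$ and $\Lambda=A^{2w}$. Let $\mathcal H_t$ be generated by the blinding noise of times before $t$ and by the following observations.

- Two-sided mode: all variables except those in $W_t,W_{t+n},W_{t+2n},\dots$, with subscripts up to $T$.
- One-sided mode: all variables up to time $t$ except those in $W_t$.

Then $\mathcal H_t\subset\mathcal H_{t+n}$. Since $m\ge P$, a decoder or rule at time $t$ involves no variable of the later blind spots. Its value is thus $\mathcal H_{t+n}$-measurable, and is determined by $\mathcal H_t$, the variables in $W_t$ and the time-$t$ noise.

Given all other variables (up to time $t$, in the one-sided mode), the density of $W_t$ is a normalized product of at most $2w(\Delta+1)$ mechanisms. It lies in $[1/\Lambda,\Lambda]$, and by averaging so does its density given $\mathcal H_t$. If $x_t^{(j)}\in W_t$, its density given $\mathcal H_t$ and the rest of $W_t$ is $\kappa_{r_t,j}$.

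Suppose $\xi_t$ is $\mathcal H_{t+n}$-measurable and $\mathbb E[\exp\xi_t\mid\mathcal H_t]\le1$. The sum of $\xi_t$ over one residue class modulo $n$ then has exponential moment at most one. By convexity, so does $n^{-1}\sum_t\xi_t$. Therefore

$$\Pr\Big(\sum_t\xi_t>nD\Big)\le\exp(-D).\tag{2}$$

**Step 2: blinding preserves accuracy.** Fix $g\in\mathcal F'$. Given $\mathcal H_t$, the events $g_t^W\ne r_t$ and $g_t\ne r_t$ are independent. Their probabilities $a$ and $b$ satisfy $a\le\Lambda b$, by the lower bound on the density of $W_t$. For

$$\xi_t=\frac{\mathbf 1[g_t^W\ne r_t]}{4\Lambda}-\mathbf 1[g_t\ne r_t],$$

we get $\mathbb E[\exp\xi_t\mid\mathcal H_t]\le(1+\frac a{2\Lambda})(1-\frac b2)\le1$. By (2), except with probability $\exp(-D)$,

$$\#\{t:g_t^W\ne r_t\}\le4\Lambda\big(\#\{t:g_t\ne r_t\}+nD\big).\tag{3}$$

**Step 3: blinded cells favor the true rule.** Fix $f,g,l,l'$, a true label $k$, and a dictionary rule $\kappa$ for variable $j$. Write $\tilde\kappa=\tilde\kappa_{k,j}$, and let $W$ contain the variables of both rules. Put

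$$U=\{t:f_t^W=l,\ g_t^W=l',\ r_t=k\}.$$

Whether $t\in U$ is determined by $\mathcal H_t$ and the time-$t$ noise, which is independent of the data. Condition on these, and suppose $t\in U$. Integrating $\sqrt{\kappa/\tilde\kappa}$ over $x_t^{(j)}$ gives

$$\int\kappa_{k,j}\sqrt{\kappa/\tilde\kappa}\,d\mu_j\le\exp(\varepsilon)\int\sqrt{\kappa\tilde\kappa}\,d\mu_j\le\exp(\varepsilon)\Big(1-\frac{v^2}8\Big),$$

where $v=\int|\kappa-\tilde\kappa|\,d\mu_j$ depends only on the other variables of $W_t$. Their density is at least $1/\Lambda$. By Jensen's inequality, the conditional mean of $v^2$ is at least $\|\kappa-\tilde\kappa\|^2/\Lambda$. Thus (2) applies to

$$\xi_t=\mathbf 1[t\in U]\left(\frac12\log\frac{\kappa(t)}{\tilde\kappa(t)}+\frac{\|\kappa-\tilde\kappa\|^2}{8\Lambda}-\varepsilon\right).$$

Except with probability $\exp(-D)$,

$$\sum_{t\in U}\log\frac{\kappa(t)}{\tilde\kappa(t)}\le2nD+2\varepsilon T-\frac{\|\kappa-\tilde\kappa\|^2}{4\Lambda}|U|.\tag{4}$$

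There are at most $2|\mathcal F'|^2L^3|\mathcal Q|(2Pd+1)^{2w}$ instances of (3) and (4), and $|\mathcal Q|\ge d$. Taking $D=C\log(2|\mathcal F'||\mathcal Q|/\alpha)$ makes them all hold with probability at least $1-\alpha$. The rest of the proof is deterministic.

**Step 4: a good candidate.** Let $g^*$ attain $E^*$. By closure, we may assume it uses only true labels. By (3), each blinded version of $g^*$ makes at most $B=4\Lambda(E^*+nD)\le C\Gamma$ errors.

For the candidate $(g^*,(\tilde\kappa_k)_k)$, the first term of (1) is at most $B+E^*$. In any sum from the second term, the times with $r_t=l$ contribute at most $2nD+2\varepsilon T$, by (4). There are at most $B$ other times, each contributing at most $2\log A$. This proves part 1.

**Step 5: every candidate.** Fix $(f,q)$. Call a pair $(l,k)$ *far* if $\|q_l-\tilde\kappa_k\|\ge\delta$. For a far pair, choose $j$ attaining the distance, and let $W$ consist of the variables of $q_{l,j}$ and $\tilde\kappa_{k,j}$.

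In the second term of (1), choose the rival $g^*$, the label $l'=k$ and the rule $\tilde\kappa_{k,j}$. The sum runs over

$$U=\{t:f_t^W=l,\ (g^*)_t^W=k,\ r_t=k\}$$

and at most $B$ further times. Applying (4) with $\kappa=q_{l,j}$ gives

$$\Psi(f,q)\ge\frac{\delta^2}{4\Lambda}|U|-2nD-2\varepsilon T-2B\log A.$$

A time with $f_t=l$ and $r_t=k$ lies in $U$ unless blinding changes $f_t$ or the blinded $g^*$ errs. Hence

$$\#\{t:f_t=l,\ r_t=k\}\le|U|+\Psi(f,q)+B\le C\delta^{-2}\big(\Psi(f,q)+\Gamma\big).$$

Both families of profiles are $2\delta$-separated, so the pairs that are not far form a partial matching. Extend it to a permutation. Every error then belongs to one of at most $L^2$ far pairs, which proves part 2. ∎

## B. Proofs of the Main Results

### B.1. Proof of Theorem 5.5

Put

$$\Gamma_0=T\min_{f\in\mathcal F}\mathrm{err}(f)+\varepsilon T+m\log(2|\mathcal F||\mathcal Q|/\alpha).$$

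The class in Step 1 has at most $|\mathcal F|L^L$ members and radius at most $2m$, and is closed under maps of its labels. The signature is a function of $P$ consecutive indexes. So some member misses it at no more than $PT\min_f\mathrm{err}(f)+P$ times.

Apply both parts of Lemma A.2 in the two-sided mode. With probability at least $1-\alpha/2$, a permutation of $\hat s$ differs from $s$ at no more than $E_1\le C\delta^{-2}\Gamma_0$ times.

Let $\mathcal F^\circ$ be the class of Step 2 built from the true signatures, with $e$ extended arbitrarily if necessary. It does not depend on the data and has at most $N^{L^R}$ members. By Lemma A.1 it contains $e$. Thus Lemma A.2 holds for it in the one-sided mode, with $E^*=0$, with probability at least $1-\alpha/2$. Write $\Psi^\circ$ for its score.

Compose each $\varphi$ with the permutation that matches $\hat s$ to $s$. This pairs the sequences used in Step 2 with those of $\mathcal F^\circ$. Paired sequences agree outside one common set of at most $E_2=R(E_1+1)$ times. The scores of paired candidates therefore differ by at most $2E_2\log A$.

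So the partner of the minimizer in Step 2 has $\Psi^\circ\le C\Gamma_0+4E_2\log A$. Part 2 of Lemma A.2 gives

$$T\,\mathrm{err}(\hat e)\le E_2+C\delta^{-2}(\Gamma_0+E_2)\le C\delta^{-4}\Gamma_0.\qquad∎$$

### B.2. Proof of Theorem 5.6

**The score with true indexes.** Let $\nu_T(k,y)$ be the fraction of times with $e_t=k$ and $y_t=y$. Given the data up to time $t-P$, each value of $y_t$ has probability bounded below. The strong law for bounded martingale differences, applied in residue classes modulo $P$, bounds $\liminf_T\nu_T(k,y)$ below by a positive constant. It also shows that the empirical transition frequencies in domain $k$ converge to $p^{(k)}$.

The unpenalized score of $\Sigma$, computed with the true indexes, is therefore

$$c_T-\min_{\hat p}\sum_{k,y}\nu_T(k,y)\,\mathrm{KL}\big(p^{(k)}(\cdot\mid y)\,\|\,\hat p^{(k)}(\cdot\mid y)\big)+o(1),$$

where $c_T$ does not depend on $\Sigma$. The minimum is zero if $\Sigma$ can express the true kernels. Otherwise, by compactness and the finiteness of the set of structures, it is eventually at least a constant $\rho>0$.

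Choose $\lambda_0$ below a third of every lower frequency, with $\lambda_0(1+\max|\Sigma|)<\rho$.

**The score with estimated indexes.** Under the stated error bound, exactly the $K$ matched clusters are retained, and every discarded sample was mislabeled. Each error changes the log-likelihood by at most $2d\log(1/\gamma)$, so each score changes by at most $\lambda/4$. Eventually the output $\Sigma'$ therefore expresses the true kernels and has the least size among structures that do.

**Equivalence.** Take two nonadjacent variables in $\Sigma'$, at least one of them present. Name them $u,j$ so that $j$ is present and $u$ is not its descendant. The parents of $j$, together with the lagged variables other than $u$, d-separate them in $\Sigma'$. They are then conditionally independent in every domain. By faithfulness, the same set d-separates them in $\mathcal G$.

Likewise, suppose $\Sigma'$ shares the mechanism of $j$ between $k$ and $l$. Its parents and the lagged variables separate $j$ from $\zeta$ in $\Sigma'$, and the corresponding conditionals are equal. By faithfulness, that set also separates them in $\mathcal G^{kl}$.

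Thus $\Sigma'$ contains every true adjacency and every true difference of mechanisms. Minimality of its size forces equality.

Finally, consider an unshielded triple. If neither end is a present variable, both ends are sources, and it is a collider in both graphs. Otherwise we have found one set separating its ends in both graphs. In each graph, the middle node is a collider exactly when it lies outside that set. ∎

### B.3. Proof of Corollary 4.1

**Part 1.** Consider the time-invariant decoders of finite radius whose label sets lie in a fixed countable generating algebra. By martingale convergence and approximation of measurable sets, the infimum of their error probabilities is $\eta^*$. The continuous local rules are separable in the uniform norm.

Let $\mathcal F_T$ increase to this family of decoders, and $\mathcal Q_T$ to a countable set of rules that is dense for each choice of variables. Do so slowly enough that $m_T\log(|\mathcal F_T||\mathcal Q_T|T)/T\to0$. Apply Theorem 5.5 with $\alpha=1/T$, conditionally on $e$ and the initial state, and take expectations.

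**A bound for the oracle.** For $u\in[K]^T$, put $\ell(u)=\sum_t\log p^{(u_t)}(x_t\mid y_t)$. Let $H(u)$ be the Hamming distance from $u$ to $e$.

On a block of $P$ times ending in a disagreement, the conditional Hellinger affinity between the laws under $u$ and $e$ is at most $1-c_0$, where

$$c_0=\gamma^{d(P-1)}\min_{k\ne l}\Big(1-\int\sqrt{p^{(k)}p^{(l)}}\,d\mu(x,y)\Big)>0.$$

There are at least $H(u)/P-1$ disjoint such blocks, and every other step has affinity at most one. Let $\mathcal U$ be a list that is fixed given $e$. Markov's inequality shows that, with probability at least $1-1/T$,

$$\ell(u)-\ell(e)\le2\log(|\mathcal U|T)+2-2c_0H(u)/P\qquad\text{for all }u\in\mathcal U.\tag{5}$$

**Part 2.** By part 1, it remains to show that a consistent estimator $\tilde e$ forces $\eta^*=0$. Put $\xi=\mathrm{err}(\tilde e)$. Let the oracle choose the most likely sequence among the images of $\tilde e$ under maps $[N]\to[K]$.

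Each image is within distance $\xi T$ of a member of the list $\{\tau\circ e:\ \tau:[K]\to[K]\}$, and one image is that close to $e$. Changing one index changes $\ell$ by a bounded amount. The list member $u$ near the chosen image thus has $\ell(u)-\ell(e)\ge-O(\xi T)$. By (5), $H(u)=O(\xi T+\log T)$.

So the oracle has vanishing expected error with no permutation allowed. Its error probability at each time is at least $\eta^*$, and hence $\eta^*=0$.

**The entropy criterion.** Suppose the entropy rate is zero, and fix $\theta>0$. The words of length $T$ with probability at least $\exp(-\theta T)$ form a list of size at most $\exp(\theta T)$. By Markov's inequality applied to $-\log\Pr(e_1,\dots,e_T)$, this list contains $e$ with probability tending to one. By (5), its member of highest likelihood then has error at most $P\theta/c_0+o(1)$. Since $\theta$ is arbitrary, $\eta^*=0$.

Suppose instead that the entropy rate is $h>0$. Take one binary variable without lags. Give the domains distinct means so close to $1/2$ that the conditional entropy $h_0$ of $x_0$ given $e_0$ exceeds $\log2-h$.

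If $\eta^*=0$, then $e$ is a stationary function of $x$. The pair $(e,x)$ would then have the same entropy rate as $x$, which is at most $\log2$. But its entropy rate is $h+h_0>\log2$. Hence $\eta^*>0$. ∎
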